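\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\rf}{\hat{\mu}_{\mathrm{rf}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\Norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Central Limit Theorem\\ for Local Linear Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local linear forests use random forest weights in a local ridge regression. Friedberg, Tibshirani, Athey and Wager show that their predictions are asymptotically normal, by coupling them with an infeasible regression forest and invoking the limit theory of Wager and Athey. We give a short proof that needs neither step. At the prescribed level of regularization, the ridge penalty dominates the mean squared diameter of a leaf, and so the local linear adjustment is negligible. What remains is, to first order, a sum of independent terms. The only results we quote are Bernstein's inequality, the Hoeffding decomposition and Lyapunov's theorem. The proof also removes the assumption on the distribution of covariates within leaves, requires only a Lipschitz regression function, and allows smaller subsamples.
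\end{abstract}

\section{Introduction}\label{sec-introduction}

A random forest \citep{breiman2001} estimates a regression function $\mu(x_0) = \E[Y \mid X = x_0]$ by a weighted average $\rf(x_0) = \sum_{i=1}^n \alpha_i Y_i$, where $\alpha_i$ reflects how often $X_i$ shares a leaf with $x_0$. The local linear forest of \citet*{friedberg} puts the same weights into a ridge regression,
\begin{equation}\label{loss}
\big(\hat{\mu}(x_0), \, \hat{\theta}\big) = \argmin_{\mu \in \R, \ \theta \in \R^d} \left\{ \sum_{i=1}^n \alpha_i \big(Y_i - \mu - (X_i - x_0)^T \theta\big)^2 + \lambda \Norm{\theta}^2 \right\}.
\end{equation}
Their main theorem says that $\hat{\mu}(x_0)$ is asymptotically normal around $\mu(x_0)$ when the trees are honest and are grown on subsamples of a suitable size $s = n^\beta$.

The original proof has two layers. The first replaces the random design matrix of \eqref{loss} by its expectation. It uses a Taylor expansion, a high-level assumption on the covariates within leaves, and a concentration and perturbation argument for the design matrix, which involves chaining and is presented as a sketch. The result is a regression forest with artificial responses that depend on $n$. The second layer applies to that forest the variance bound and the central limit theorem of \citet{wager2018}.

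Our proof starts by comparing two scales. Suppose that every split sends at least a fraction $\omega \le 0.2$ of the observations to each side, and uses each variable with probability at least $\pi/d$. Set
\begin{equation}\label{kappa}
\kappa = \frac{\pi}{d} \, \frac{\log(1-\omega)}{\log(\omega)}.
\end{equation}
The penalty prescribed by \citet{friedberg} is at least of order $s^{-1.315\kappa}$. They bound the mean squared size of a leaf at the order $s^{-\kappa}$, using tail estimates. Computing the second moment directly is easier, and gives $s^{-1.6\kappa}$. The penalty therefore dominates the local covariance matrix, and the trivial bound $1/\lambda$ on the ridge inverse suffices. The first layer reduces to one deterministic inequality.

We do not quote the second layer either. Once the signal has been separated from the noise, honesty gives an exact formula for the linear part of the forest: It is a kernel average of the noise, with a deterministic kernel. The variance of this average is bounded below by Cauchy--Schwarz. All the geometry, both here and in the diameter bound, comes from one comparison between sample counts and volumes of boxes.

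\subsection{Related Work}

The closest work is Theorem 1 of \citet{friedberg}, together with the results of \citet{wager2018} on which it rests (their Lemma 2 and Theorems 5 and 8, in the arXiv numbering). We know of no other proof of that theorem. From Wager and Athey we keep the plan of linearizing the forest by the method of \citet{hoeffding1948}, \citet{hajek1968} and \citet{efron1981}. \citet*{peng2022} develop this method for general subsampled ensembles, and give another variance bound for honest trees. Like these earlier variance bounds, ours uses the observation of \citet{lin2006} that a point in the leaf of $x_0$ spans a nearly empty box with $x_0$.

The geometric ideas also have precedents. Shrinking the leaves through balanced, randomized splits goes back to \citet{meinshausen2006}, and \citet{wager2015} compare counts with volumes by means of a finite family of approximating boxes. Direct second moment calculations for side lengths appear in \citet{biau2012} for centered forests and in \citet{duroux2018} for median forests. \citet*{zhang2024} bound leaf diameters for a modified splitting rule, and obtain faster rates for that rule with local polynomial fits. More recently, \citet*{bettinger2026} study the rates attainable by random-split trees, and \citet{bladt2026} give elementary consistency proofs for honest forests.

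Our contribution is the observation that the penalty in the theorem lies above the scale of the leaves, and the short, complete proof to which this leads.

\section{Local Linear Forests}\label{sec-method}

We use the double-sample trees of \citet{wager2018}, as \citet{friedberg} do. A tree receives $s$ observations $Z_j = (X_j, Y_j)$ and independent auxiliary randomness $\xi$. The first $m$ observations form its \emph{estimation sample}. The usual choice is $m = \lfloor s/2 \rfloor$, and we allow any $m \le s$ of the same order as $s$.

The tree partitions $[0,1]^d$ by recursive axis-aligned splits, so each node is a box, that is, a product of intervals. For a box $Q$, let $|Q|$ be its volume and let $N(Q) = \#\{j \le m : X_j \in Q\}$. If $L$ is the leaf containing $x_0$, the tree weights are
\begin{equation*}
w_j = \frac{1\{X_j \in L\}}{N(L)} \quad \text{for } j \le m, \qquad w_j = 0 \quad \text{for } j > m.
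\end{equation*}
The forest weight $\alpha_i$ is the weight given to the $i$-th training example, averaged over $\xi$ and over all ordered subsamples of $s$ distinct examples. Thus $\alpha_i \ge 0$ and $\sum_i \alpha_i = 1$. This is the complete forest analyzed in both of the papers above. Finitely many trees are covered at the end of the proof.

\section{Asymptotic Theory}\label{sec-theory}

The asymptotic variance depends on the trees only through the function
\begin{equation*}
p_s(x) = \sum_{j=1}^m \E[w_j \mid X_j = x].
\end{equation*}
When the covariates are uniform on $[0,1]^d$, this is the density of an estimation point drawn at random from $L$. Indeed, for every bounded $f$,
\begin{equation}\label{density}
\E\Big[\sum_{i=1}^n \alpha_i f(X_i)\Big] = \E\Big[\sum_{j=1}^m w_j f(X_j)\Big] = \int f p_s, \qquad \int p_s = 1, \qquad 0 \le p_s \le m.
\end{equation}

\subsection{Main Result}

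We make two assumptions on the trees. The dimension $d$ and the constants $k \in \mathbb{N}$, $\omega > 0$ and $0 < \pi \le 1$ are fixed.

\begin{assumption}\label{regularity}(Regular Trees)
Each child node receives at least a fraction $\omega$ of the estimation points of its parent, and each leaf holds between $k$ and $2k-1$ of them. Each split on the path to $x_0$ uses any given variable with probability at least $\pi/d$, conditionally on the variables used earlier on that path.
\end{assumption}

\begin{assumption}\label{honesty}(Honest Forests)
The splits do not use the responses $Y_1, \dots, Y_m$ of the estimation sample. They may depend on $\xi$, on all $s$ covariates, and on the other responses.
\end{assumption}

These are Assumptions 1 and 2 of \citet{friedberg}, written out according to the definitions of \citet{wager2018} that they follow. In particular, ``depth $k$'' there refers to the condition on leaf sizes. A lower bound of $\pi$ on the splitting probabilities implies our bound of $\pi/d$. We need no symmetry assumption, since the forest averages over orderings.

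\begin{theorem}\label{main-result}
Let $(X_i, Y_i)$ be independent and identically distributed, with $X_i$ uniform on $[0,1]^d$, and fix $x_0 \in [0,1]^d$. Suppose that $\mu$ is Lipschitz, that $v(x) = \Var[Y \mid X = x]$ is continuous and positive at $x_0$, and that $\E[|Y - \mu(X)|^{2+\delta} \mid X = x] \le M$ for some $\delta, M > 0$ and all $x$. Let the trees satisfy Assumptions \ref{regularity} and \ref{honesty} with $\omega \le 0.2$. With $\kappa$ as in \eqref{kappa}, take $s = \Theta(n^\beta)$ and $\lambda = \Omega(s^{-a})$, where
\begin{equation}\label{rates}
\frac{1}{1 + 1.6\kappa} < \beta < 1, \qquad a < 1.6\kappa.
\end{equation}
Then, with $\sigma_n^2 = n^{-1} \int v p_s^2$, there are constants $c, C > 0$ such that, as $n \to \infty$,
\begin{equation*}
\frac{\hat{\mu}(x_0) - \mu(x_0)}{\sigma_n} \Rightarrow \mathcal{N}(0,1), \qquad \frac{c \, n^{-(1-\beta)}}{(\log n)^{d+3}} \le \sigma_n^2 \le C n^{-(1-\beta)}.
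\end{equation*}
Moreover, $\hat{\mu}(x_0) - \rf(x_0) = o_p(\sigma_n)$.
\end{theorem}

The proof is in the Appendix. We check here that the result contains Theorem 1 of \citet{friedberg}, which asserts the same limit for some sequence with $\sigma_n^2 = O(n^{-(1-\beta)})$ up to logarithmic factors. That theorem has the same design, moment and positivity conditions. It assumes that $\nabla \mu$ and $\E[Y^2 \mid X = x]$ are Lipschitz on the cube, so $\mu$ is Lipschitz and $v$ is continuous. Its tuning parameters satisfy
\begin{equation*}
1 > \beta > 1 - \left(1 + \frac{d}{1.3\pi} \frac{\log(\omega)}{\log(1-\omega)}\right)^{-1} = \frac{1}{1 + 1.3\kappa}, \qquad \lambda = \Theta\left(s^{-0.99\kappa} \sqrt[4]{s/n}\right).
\end{equation*}
The first condition gives $s/n \ge s^{-1.3\kappa}$ for large $n$. Hence \eqref{rates} holds with $a = (0.99 + 1.3/4)\kappa = 1.315\kappa$. Their two remaining hypotheses, that $x_0$ is an interior point and that the weighted covariates are nondegenerate (their Assumption 3), are not needed.

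\section{Discussion}

The subsampling threshold $1/(1+1.3\kappa)$ of \citet{friedberg} improves on the threshold $1/(1+\kappa)$ of \citet{wager2018}, and the gain was attributed to smoothness. Theorem \ref{main-result} shows that the unadjusted forest with the same weights achieves it too, for any Lipschitz signal. This does not conflict with the practical gains of local linear forests, which were obtained with cross-validated penalties and a modified splitting rule. It does suggest that a theory explaining the value of the adjustment should consider penalties no larger than the squared size of the leaves. Our argument does not address that regime.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem \ref{main-result}}

Throughout, $n$ is large and $C$ denotes constants that do not depend on $n$. Note that $v$ is bounded, by the moment condition. Write $U_i = X_i - x_0$ and $\e_i = Y_i - \mu(X_i)$, and set
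\begin{equation*}
\bar{U} = \sum_i \alpha_i U_i, \qquad R^2 = \sum_i \alpha_i \Norm{U_i}^2, \qquad G = \sum_i \alpha_i \e_i, \qquad H = \sum_i \alpha_i U_i \e_i.
\end{equation*}
The first-order conditions for \eqref{loss} are $\hat{\mu}(x_0) = \rf(x_0) - \bar{U}^T \hat{\theta}$ and
\begin{equation*}
\Big(\lambda I + \sum_i \alpha_i (U_i - \bar{U})(U_i - \bar{U})^T\Big) \hat{\theta} = \sum_i \alpha_i (U_i - \bar{U}) \big(Y_i - \mu(x_0)\big).
\end{equation*}
The matrix on the left has all eigenvalues at least $\lambda$. Also $\Norm{\bar{U}} \le R$, and $Y_i - \mu(x_0)$ differs from $\e_i$ by at most $C\Norm{U_i}$. Cauchy--Schwarz therefore gives
\begin{equation}\label{decomposition}
\begin{split}
|\rf(x_0) - \mu(x_0) - G| &\le CR, \\
|\hat{\mu}(x_0) - \rf(x_0)| &\le \frac{R}{\lambda} \big(CR^2 + \Norm{H} + R|G|\big).
\end{split}
\end{equation}
We will show that $G$ is asymptotically normal and that both right-hand sides are negligible. The relevant scales are
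\begin{equation*}
r = s^{-0.8\kappa}, \qquad \tau = \sqrt{s/n}, \qquad \ell = \log m.
\end{equation*}

\paragraph{Counts and volumes}

Let $\mathcal{E}$ be the event that, for the estimation sample of a single tree,
\begin{equation}\label{boxes}
\big| N(Q) - m|Q| \big| \le \frac{m|Q| + \ell^4}{\ell} \qquad \text{for all boxes } Q \subseteq [0,1]^d.
\end{equation}
We claim that $\prob(\mathcal{E}) \ge 1 - 1/m$. Bernstein's inequality says that a binomial variable with mean $u$ deviates from $u$ by more than $t$ with probability at most $2\exp(-t^2/(2u + 2t/3))$. For $t = (u + \ell^4)/(2\ell)$, this is at most $2e^{-\ell^2/12}$. Partition $[0,1]^d$ into cubes of side $1/m$. At most $m^{2d}$ nonempty boxes are unions of these cubes. So, outside an event of probability $2m^{2d}e^{-\ell^2/12} \le 1/m$, they all satisfy \eqref{boxes} with half the stated error. Any box lies between two such grid boxes, the inner one possibly empty, whose volumes differ by at most $2d/m$. This adds at most $3d \le \ell^3/2$ to the error, and the claim follows.

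We use two consequences of \eqref{boxes}. On $\mathcal{E}$,
\begin{equation}\label{consequences}
m|Q| = \big(1 + O(1/\ell)\big) N(Q) \ \text{ uniformly over } N(Q) \ge \ell^4, \qquad \text{and} \qquad |L| \le 2\ell^3/m,
\end{equation}
the latter because $N(L) \le 2k-1$.

\paragraph{Leaf diameter}

The function $1 - (1-\omega)^2 + 1.6\log(1-\omega)$ is concave in $\omega$, vanishes at $0$, and is positive at $0.2$, since $1.6\log(1.25) < 0.358$. It is thus positive on $(0, 0.2]$, and we can fix $\omega' \in (0, \omega)$ such that $q = (1-\omega')^2$ satisfies
\begin{equation}\label{q}
1 - q > -1.6\log(1-\omega).
\end{equation}
Let $D$ be the largest integer with $m\omega^D \ge \ell^4$, so that $D = (1 + o(1)) \log(s)/\log(1/\omega)$. Every node at depth at most $D$ holds at least $\ell^4 > 2k-1$ estimation points. In particular, the path to $x_0$ has at least $D$ splits. Let $K_j$ be the number of the first $D$ splits that use variable $j$.

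On $\mathcal{E}$, balance and \eqref{consequences} show that each of these $D$ splits removes at least a fraction $\omega'$ of the volume of the current node, and hence of the side that is split. The squared length of the $j$-th side of $L$ is then at most $q^{K_j}$. Conditioning on one split at a time, and then using \eqref{q}, we get
\begin{equation*}
\E\big[q^{K_j}\big] \le \big(1 - (1-q)\pi/d\big)^D \le e^{-(1-q) D \pi/d} \le s^{-1.6\kappa} = r^2.
\end{equation*}
Off $\mathcal{E}$, we use $\diam(L)^2 \le d$. Since $\kappa \le \log(0.8)/\log(0.2) < 0.14$, we have $1/m = O(r^2)$, and \eqref{density} yields
\begin{equation}\label{radius}
\E[R^2] = \int \Norm{x - x_0}^2 p_s(x) \, dx \le \E\big[\diam(L)^2\big] \le d r^2 + d/m \le C r^2.
\end{equation}

\paragraph{Size of the variance}

By \eqref{density}, $\int p_s^2 \le m$, and so $\sigma_n^2 \le C\tau^2$. For a lower bound, we show that $p_s$ puts most of its mass on a small set. If $x \in L$, then the box spanned by $x$ and $x_0$ lies in $L$. So on $\mathcal{E}$, the leaf is contained in the deterministic set
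\begin{equation*}
A = \Big\{ x \in [0,1]^d : \prod_{j=1}^d |x_j - x_{0,j}| \le t \Big\}, \qquad t = 2\ell^3/m.
\end{equation*}
Hence $\int_A p_s \ge 1 - 1/m$. Markov's inequality and the bound $t^{-1/\ell} \le m^{1/\ell} = e$ give
\begin{equation*}
|A| \le t^{1 - 1/\ell} \prod_{j=1}^d \int_0^1 |u - x_{0,j}|^{-1 + 1/\ell} \, du \le e \, t \, (2\ell)^d \le C\ell^{d+3}/m.
\end{equation*}
Let $A'$ be the intersection of $A$ with a fixed ball around $x_0$ on which $v \ge v(x_0)/2$. By \eqref{radius}, the mass of $p_s$ outside this ball tends to zero, so $\int_{A'} p_s \ge 1/2$. Cauchy--Schwarz gives $\int_{A'} p_s^2 \ge 1/(4|A|)$, and therefore
\begin{equation}\label{variance}
\frac{\tau^2}{C\ell^{d+3}} \le \sigma_n^2 \le C\tau^2.
\end{equation}
These are the bounds on $\sigma_n^2$ stated in the theorem.

\paragraph{The noise terms}

For bounded $f$, the sum $G_f = \sum_i \alpha_i f(X_i) \e_i$ is a $U$-statistic of order $s$. Its kernel $h$ is the average of $\sum_{j \le m} w_j f(X_j) \e_j$ over $\xi$ and over orderings of the subsample. By honesty, $w_j$ is a function of $X_j$, $\xi$ and the other observations. Given these, $\e_j$ has mean $0$ and variance $v(X_j)$. Thus $\E[h] = 0$ and, by Jensen's inequality,
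\begin{equation}\label{kernel}
\E[h^2] \le \E\Big[\Big(\sum_{j \le m} w_j f(X_j) \e_j\Big)^2\Big] \le \E\Big[\sum_{j \le m} w_j f(X_j)^2 \e_j^2\Big] \le C \int f^2 p_s.
\end{equation}

The Hoeffding decomposition \citep[Section 11.4]{vdv} writes a centered, symmetric, square-integrable kernel as $h = \sum_S h_{|S|}(Z_S)$, summed over nonempty subsets $S$ of the subsample, where terms indexed by distinct sets of observations are orthogonal. A given set of $b$ training examples lies in a fraction $c_b = \binom{s}{b}/\binom{n}{b} \le \tau^{2b}$ of all subsamples. The terms of order $b$ therefore contribute $c_b^2 \binom{n}{b} \E[h_b^2] = c_b \binom{s}{b} \E[h_b^2]$ to $\E[G_f^2]$, which is $c_b$ times their contribution to $\E[h^2]$. Summing over $b \ge 1$, and then over $b \ge 2$, gives
\begin{equation}\label{anova}
\E[G_f^2] \le \tau^2 \, \E[h^2], \qquad \E\Big[\Big(G_f - \sum_{i=1}^n \E[G_f \mid Z_i]\Big)^2\Big] \le \tau^4 \, \E[h^2].
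\end{equation}

For $f = 1$, the linear part is explicit. In a single tree, honesty gives $\E[w_j \e_j \mid Z_i] = 0$ for $i \ne j$, and $\E[w_j \e_j \mid Z_j] = \E[w_j \mid X_j] \, \e_j$. Each training example occupies each position $j$ in a fraction $1/n$ of the ordered subsamples, so $\E[G \mid Z_i] = p_s(X_i) \e_i / n$. Now apply \eqref{kernel} and \eqref{anova} to $f = 1$ and, using \eqref{radius}, to the coordinates of $x - x_0$. We obtain
\begin{equation}\label{noise}
G = O_p(\tau), \qquad \Norm{H} = O_p(r\tau), \qquad G = \frac{1}{n} \sum_{i=1}^n p_s(X_i) \e_i + O_p(\tau^2).
\end{equation}

\paragraph{Conclusion}

By \eqref{rates}, each of $\tau$, $r/\tau$ and $r^2/\lambda$ is bounded by a negative power of $n$. By \eqref{variance}, $\tau/\sigma_n$ is bounded by a power of $\log n$. Substituting \eqref{radius} and \eqref{noise} into \eqref{decomposition} thus gives
\begin{align*}
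\rf(x_0) - \mu(x_0) - \frac{1}{n} \sum_{i=1}^n p_s(X_i) \e_i &= O_p\big(r + \tau^2\big) = o_p(\sigma_n), \\
\hat{\mu}(x_0) - \rf(x_0) &= O_p\big((r + \tau) \, r^2/\lambda\big) = o_p(\sigma_n).
\end{align*}
The variables $p_s(X_i) \e_i/(n\sigma_n)$ are independent and centered, and their variances sum to one. Since $\int p_s^{2+\delta} \le s^{1+\delta}$ by \eqref{density},
\begin{equation*}
\sum_{i=1}^n \E\left[\left| \frac{p_s(X_i) \e_i}{n\sigma_n} \right|^{2+\delta}\right] \le \frac{M \tau^{2 + 2\delta}}{\sigma_n^{2+\delta}} = M \tau^\delta \left(\frac{\tau}{\sigma_n}\right)^{2+\delta} \to 0.
\end{equation*}
By Lyapunov's theorem their sum converges in distribution to $\mathcal{N}(0,1)$, which proves Theorem \ref{main-result}. \qed

\paragraph{Finitely many trees}

The theorem also holds for a forest of $B \ge n$ trees, each with an independently drawn subsample and $\xi$. The bounds \eqref{decomposition} hold for any nonnegative weights summing to one, and $\E[R^2]$ is unchanged. Given the data, the new $G_f$ is an average of $B$ independent terms whose mean is the old $G_f$. By \eqref{kernel}, their difference has second moment at most $CB^{-1} \int f^2 p_s$. So $G$ changes by $O_p(n^{-1/2}) = o_p(\sigma_n)$ and $H$ changes by $O_p(r n^{-1/2}) = o_p(r\tau)$, and the conclusion follows as before.

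\end{document}
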